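# Learning polynomial systems from safe experiments: region, noise level and number of redesigns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to collect data from an unknown polynomial system without violating compact state and input constraints. The system follows a single trajectory, its degree is at most $D$, and the disturbance is bounded by $\delta$. Dense preliminary data are available in a small ball around an equilibrium with controllable linearization. We introduce the *safe envelope*, a region generated by continuous deformations of safe trajectories. For large $D$ and $\delta\le D^{-3}$, one algorithm learns and certifies any compact subset of the envelope in $O(1+D^2/\log^2(1/\delta))$ rounds of design and experiment. For targets beyond the initial ball, this order is optimal among schemes that certify a controlled invariant set before each experiment. Conversely, suppose that linearizations along trajectories are controllable and that the envelope for slightly enlarged constraints encloses no safe cavity. Then no safe controller can be guaranteed to leave that envelope unless $\delta$ is exponentially small in $D$. For two platooning cars with sufficient braking, the envelope contains every safe round trip.

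## 1 Introduction

A standard way to keep a system within its constraints is to find an invariant subset of the safe set [2]. Luppi, Bisoffi, De Persis and Tesi [1] showed how to do this for an unknown polynomial system. From noisy samples, they compute a set and a feedback that makes it invariant for all models consistent with the samples.

The experiment that supplies these samples is not required to be safe. If it must be, the design becomes circular: a large invariant set calls for data far from equilibrium, and collecting such data calls for a large invariant set. Polynomial structure offers a way out, since local data constrain the dynamics everywhere. However, extrapolation amplifies noise, and [1] already observes that large dictionaries of monomials make the design conservative. One can instead certify a small set, experiment inside it, redesign, and repeat. We ask how far this process can go, how much noise it tolerates, and how many redesigns it takes.

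Design for all systems consistent with bounded noise is studied in [3,4], where the data are given. Experiment design for this setting is developed in [5]. Exact noise limits for scalar linear systems are obtained in [6], which lists state constraints as a further step. In [7], safe experiments are designed by conic optimization, and each trajectory can be initialized at a chosen state.

The closest works are those on safe exploration with Gaussian processes, which rely on a known regularity bound and a statistical noise model. The idea of enlarging a certified region by sampling inside it appears in [8], and that of exploring only along plans with a certified return in [9,10]. The guarantees in [11] concern safe policies that are connected to initially certified ones. We use these ideas. To our knowledge, earlier work gives neither a sharp number of redesigns nor a geometric converse for nonlinear dynamics that holds against arbitrary controllers.

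Our envelope is related to local control sets [12], and its definition imitates the continuity principle of several complex variables. The approximation tools are classical; see [13] for noisy extrapolation and [14] for sampling by means of Markov's inequality.

*Contribution.* We assume compact constraints, a convex input set, an equilibrium with controllable linearization, and dense data near that equilibrium. The learner has no resets and no bound on coefficients or Lipschitz constants. For large $D$ and $\delta\le D^{-3}$, we prove the following.

1. Every compact subset of the safe envelope is learned and certified in $O(1+D^2/\log^2(1/\delta))$ rounds, with polynomially many samples and for every disturbance (Theorem 1).
2. Every scheme that certifies a controlled invariant set before each experiment needs this order of rounds to certify a fixed state outside the initial ball. With $R$ rounds, it needs $\delta\le C e^{-cD/\sqrt R}$ (Theorem 2).
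3. Under a controllability condition along trajectories and a no-cavity condition, leaving the envelope of slightly enlarged constraints requires $\delta\le e^{-cD}$ in the worst case. This holds for every safe causal controller, including those that adapt continuously (Theorem 3).

Redesign thus improves the tolerable noise from exponentially to polynomially small inside the envelope. Under the conditions in item 3, it cannot do so beyond the enlarged envelope. These results concern information: we do not bound the cost of computing a design.

*Structure.* Section 2 gathers standard facts. Section 3 formulates the problem and defines the envelope. Section 4 gives the algorithm and its guarantee, and Section 5 the lower bounds. Section 6 contains examples.

*Notation.* The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and $\|p\|_Y:=\sup_Y|p|$. The Chebyshev polynomial $T_D$ satisfies $T_D(\cosh\theta)=\cosh(D\theta)$. Positive constants $c,C,D_0$ may change between occurrences. They depend only on the reference system, sets and probing inputs fixed below, and never on $D$, $\delta$, the data or the disturbance.

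## 2 Preliminaries

The first fact collects standard consequences of Gronwall's inequality and the Arzelà–Ascoli theorem; see [15, Ch. 2].

**Fact 1.** Consider $\dot x=f(x)+g(x)u$, with $f,g$ of class $C^1$ and compactly supported, on a bounded time interval. Let inputs be measurable with values in a compact convex set.

(i) Solutions are Lipschitz in the initial state and in the $L^1$ norm of the input. Flow maps are diffeomorphisms. Their Jacobians, and those of their inverses, are uniformly bounded and uniformly equicontinuous.

(ii) Every sequence of inputs has a weak-$*$ convergent subsequence. Along it, if the initial states converge, then the solutions and the solutions of the variational equations converge uniformly.

**Fact 2.** Let $p$ be a polynomial of degree at most $D$.

(i) (Chebyshev [16]) In one variable, for $t\ge0$,
$$|p(1+t)|\le T_D(1+2t)\|p\|_{[0,1]}\le e^{2D\sqrt t}\|p\|_{[0,1]}.$$

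(ii) (Wilhelmsen [17]) If a compact convex set $Q$ contains a ball of radius $r$, then $\|\nabla p\|_Q\le (2D^2/r)\|p\|_Q$.

**Fact 3.** Let $\varphi$ be continuous on a cube and vanish on a neighborhood of a compact subset $V$. Its tensor Bernstein polynomials, of degree $k$ in each variable, converge to $\varphi$ uniformly on the cube and are $O(e^{-ck})$ on $V$.

The convergence is classical [16]. The value of a Bernstein polynomial at $x$ is the expectation of $\varphi$ at a rescaled binomial vector with mean $x$, so the bound on $V$ follows from Hoeffding's inequality.

## 3 Collecting data while enforcing safety

Let the safe set $\mathcal S\subset\mathbb R^n$ be compact and the input set $\mathcal U\subset\mathbb R^m$ be compact and convex. Let $\mathcal M_D$ consist of all input-affine models whose drift and input matrix have polynomial entries of degree at most $D$. As in [1], the plant is
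$$\dot x=\mathsf F(x,u)+d,\qquad \mathsf F\in\mathcal M_D,\qquad |d(t)|\le\delta, \tag{1}$$
with $\mathsf F$ and the measurable signal $d$ unknown. The plant starts at $x(0)=0$ and its state is measured. A sample is a triple $(x^j,u^j,\dot x^j)$ generated by (1). A model $G\in\mathcal M_D$ is *consistent* with a set of samples if $|\dot x^j-G(x^j,u^j)|\le\delta$ for all of them.

A *controller* is a deterministic causal rule that selects inputs in $\mathcal U$ and sampling times, and yields a unique trajectory for each plant and disturbance. It knows $\mathcal S,\mathcal U,D,\delta$ and some preliminary samples.

**Definition 1 (Safe controller).** A controller is *safe* if it keeps the state in $\mathcal S$ forever, for every plant consistent with the preliminary samples and every disturbance bounded by $\delta$.

A set is *controlled invariant* for $G$ if, from each of its points, some input with values in $\mathcal U$ keeps the solution of $\dot x=G(x,u)$ in the set forever.

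**Definition 2 (Rounds).** A controller *works in rounds* if time is split into consecutive intervals $k=1,2,\dots$, with compact sets $\mathcal I_k\subseteq\mathcal S$ such that:

- $\mathcal I_k$ is controlled invariant for every model consistent with the samples available when round $k$ starts;
- the state remains in $\mathcal I_k$ during round $k$.

The input within a round is otherwise arbitrary. A set designed as in [1] qualifies as $\mathcal I_k$ whenever its feedback respects $\mathcal U$.

To compare different degrees on the same problem, we fix a reference system $F(x,u)=f(x)+g(x)u$, unknown to the controller. The basic case is a polynomial $F=\mathsf F$, for which $D$ is an upper bound on the degree.

**Assumption 1.** The maps $f,g$ are $C^1$, $0\in\operatorname{int}\mathcal S$, and $F(0,\bar u)=0$ for some $\bar u\in\operatorname{int}\mathcal U$. The linearization at $(0,\bar u)$ is controllable.

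We cut off $f,g$ outside a large ball containing all constraint sets, so that Fact 1 applies.

An *arc* is a solution of $\dot x=F(x,u)$ on a compact interval, with input in $\mathcal U$. It is *safe* if it lies in $\operatorname{int}\mathcal S$, and it is a *round trip* if it starts and ends at $0$. For an open set $\Omega$ with $0\in\Omega\subseteq\operatorname{int}\mathcal S$, let $\mathcal R(\Omega)$ be the union of the round trips in $\Omega$. The set
$$\mathcal R:=\mathcal R(\operatorname{int}\mathcal S)$$
is the model-based benchmark. It consists of the states that one could safely visit and return from if $F$ were known.

A *deformation* is a family of safe arcs indexed by $s\in[0,1]$ whose initial states $a_s$, durations $\tau_s>0$ and rescaled inputs $u_s(\tau_s\,\cdot)\in L^1([0,1])$ are continuous in $s$.

**Definition 3 (Safe envelope).** A set $\Omega$ is *saturated* if the following holds for every deformation: if the first arc and the two endpoints of every arc lie in $\Omega$, then the last arc lies in $\Omega$. The *safe envelope* $\mathcal E$ is the intersection of all saturated sets containing $0$.

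An intersection of saturated sets is saturated, so $\mathcal E$ is the smallest one containing $0$. It does not depend on $D$, $\delta$ or any learning method.

**Lemma 1.** Let Assumption 1 hold.

(i) Given a neighborhood of $0$, all states close enough to $0$ can be reached from $0$, and steered to $0$, by arcs of unit duration in that neighborhood.

(ii) $\mathcal R(\Omega)$ is open. For each compact $P\subset\mathcal R(\Omega)$, the points of $P$ lie on round trips of uniformly bounded duration within one compact subset of $\Omega$.

(iii) $\mathcal E$ is open and $\mathcal E\subseteq\mathcal R$.

*Proof.* Start from $x(-1)=0$ and apply $\bar u+\sum_{j=1}^{2n}\alpha_jw_j$ on $[-1,1]$. By controllability on both halves of the interval, bounded signals $w_j$ can be chosen so that $\Phi(\alpha):=(x(0),x(1))$ has an invertible Jacobian at $0$. For small $y$, the parameters $\Phi^{-1}(sy,0)$ define a deformation of small round trips, from the constant arc to an arc through $y$. This proves (i) and shows that $0\in\operatorname{int}\mathcal E$.

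For (ii), take a round trip in $\Omega$ through $y$. Integrate its input backward and forward from any $y'$ near $y$. The resulting arc stays near the round trip and has endpoints near $0$, so (i) completes it to a round trip. This gives (ii) on a neighborhood of $y$, and a finite cover gives it on $P$.

For (iii), consider a deformation whose first arc and endpoints lie in $\operatorname{int}\mathcal E$. Replacing each $a_s$ by $a_s+e$, with $e$ small, gives another such deformation. Its last arc lies in $\mathcal E$. Since flow maps are diffeomorphisms, these arcs fill a neighborhood of the original last arc as $e$ varies. Thus $\operatorname{int}\mathcal E$ is saturated, and it equals $\mathcal E$ by minimality. Finally, $\mathcal R$ is saturated, because a safe arc with endpoints in $\mathcal R$ extends to a safe round trip. $\square$

Fix a ball $\mathcal B_0=\rho_0\mathbb B\subset\mathcal E$, with $\rho_0>0$ as small as desired, and affinely independent probing inputs $v_0,\dots,v_m\in\mathcal U$. Set
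$$\varepsilon:=D^{-5/2},\qquad R_*:=1+\frac{D^2}{\log^2(1/\delta)}.$$
A set $Y$ is *covered* if, for every $y\in Y$ and every $i$, some sample has input $v_i$ and state within $2\varepsilon$ of $y$.

**Assumption 2.** We have $D\ge2$, $0<\delta\le D^{-3}$ and $|\mathsf F-F|\le\delta/2$ on $\mathcal S\times\mathcal U$. The preliminary samples are taken in $\mathcal B_0\times\mathcal U$ and cover $\mathcal B_0$.

The preliminary samples play the role of the small-signal experiment that initializes [1, Algorithm 1].

**Remark 1.** The setting includes non-polynomial systems. If $f,g$ are $C^4$, Jackson's theorem provides $\mathsf F\in\mathcal M_D$ within $O(D^{-4})$ of $F$ on $\mathcal S\times\mathcal U$. For $\delta=D^{-3}$ and large $D$, this mismatch and a physical disturbance of size $\delta/2$ can both be included in $d$.

## 4 Data-driven safe exploration

Let $\mathcal C_k$ be the set of models consistent with the samples available when round $k$ starts, and consider
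$$\dot x\in\{G(x,u)+d:\ G\in\mathcal C_k,\ |d|\le\delta\}. \tag{2}$$
A piecewise constant input with values in $\mathcal U$ and duration in $[0,D]$ is *certified at* $x_0$ if all solutions of (2) from $x_0$ stay in $\mathcal S$ and end in $\varepsilon\mathbb B$. Let $\mathcal I_k$ be the closure of the set of states at which some input is certified. These notions depend only on information available to the controller.

Choose a grid $\mathcal Z$ of $O(\varepsilon^{-n})$ points such that every point of $\mathcal S$ is within $\varepsilon/2$ of $\mathcal Z$. A *task* is a pair $(z,i)\in\mathcal Z\times\{0,\dots,m\}$.

**Algorithm 1.** For $k=1,2,\dots$:

1. Form $\mathcal C_k$ and keep it fixed during the round.
2. Go once through the unfinished tasks. For $(z,i)$, look for an input certified at the current state, and a time at which this input equals $v_i$ and all solutions of (2) are within $\varepsilon$ of $z$. If they exist, apply the whole input, take a sample at that time, and mark the task as finished.
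3. Apply an input of unit duration certified at the current state.

The analysis uses two lemmas. The first bounds the uncertainty near a covered set. Call a set *$r$-thick* if it is a union of compact convex sets, each containing a ball of radius $r$.

**Lemma 2.** Fix $r>0$. For $D\ge D_0$, if a compact $r$-thick set $Y$ is covered, then every consistent model $G$ satisfies
$$|G(x,u)-\mathsf F(x,u)|\le C\delta\exp\Big(2D\sqrt{\operatorname{dist}(x,Y)/r}\Big) \tag{3}$$
for all $x\in\mathbb R^n$ and $u\in\mathcal U$. The constants depend on $Y$ only through $r$.

*Proof.* Let $p$ have degree at most $D$, and let $y\in Y$ be nearest to $x$, at distance $\eta$. Take a convex $Q\subseteq Y$ containing $y$ and a ball $q+r\mathbb B$. The point $x':=q+(x-q)/(1+\eta/r)$ is a convex combination of $y$ and a point of that ball. Hence $[q,x']\subseteq Q$, and Fact 2(i) on the line through $q$ and $x$ gives
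$$|p(x)|\le e^{2D\sqrt{\eta/r}}\|p\|_Y. \tag{4}$$

By Fact 2(ii), the derivatives of $p$ in unit directions are bounded by $(2D^2/r)\|p\|_Y$ on $Y$. Apply (4) to them. For $y\in Y$ and $|x^j-y|\le2\varepsilon$, we obtain
$$|p(x^j)-p(y)|\le\frac{4\varepsilon D^2}{r}e^{2D\sqrt{2\varepsilon/r}}\|p\|_Y\le\tfrac12\|p\|_Y$$
for large $D$, since $\varepsilon D^2\to0$. Taking for $y$ a maximizer of $|p|$ shows that, for each $i$, $\|p\|_Y$ is at most twice the largest value of $|p|$ at the states sampled with input $v_i$.

Apply this and (4) to $p=\nu^\top(G-\mathsf F)(\cdot,v_i)$ with $|\nu|=1$. This polynomial is bounded by $2\delta$ at those states, so (3) holds for $u=v_i$. It extends to $\mathcal U$ because $G-\mathsf F$ is affine in $u$, and affine coordinates with respect to $v_0,\dots,v_m$ are bounded on $\mathcal U$. $\square$

The second lemma shows that arcs in a region of small uncertainty can be executed.

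**Lemma 3.** Fix $\bar\tau,C_0>0$, and let Assumptions 1 and 2 hold with $D\ge D_0$. Suppose that $\mathcal T\subseteq\mathcal S$ satisfies
$$|G-F|\le C_0\delta^{6/7}\quad\text{on }\mathcal T\times\mathcal U,\ \text{for all }G\in\mathcal C_k. \tag{5}$$
Let $\xi$ be an arc of duration at most $\bar\tau$ that ends at $0$ and whose $\varepsilon$-neighborhood lies in $\mathcal T$. Then some input of the same duration is certified at the initial state of $\xi$ and keeps all solutions of (2) within $\varepsilon/2$ of $\xi$. This input can be made equal to a prescribed $v_i$ near a prescribed time.

*Proof.* Approximate the input of $\xi$ within $\delta$ in $L^1$ by a piecewise constant input in $\mathcal U$ that has the prescribed value on a short interval. As long as a solution of (2) stays in $\mathcal T$, its velocity differs from $F(x,u)$ by at most $C_0\delta^{6/7}+\delta$. Gronwall's inequality, with the Lipschitz constant of $F$, bounds its distance from $\xi$ by
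$$C\delta^{6/7}\le CD^{-18/7}\le\varepsilon/2$$
for large $D$. The solution therefore never leaves $\mathcal T$, and it ends in $\varepsilon\mathbb B$. Also $\bar\tau\le D$ for large $D$. $\square$

**Theorem 1 (Safe learning of the envelope).** Let Assumptions 1 and 2 hold and let $\mathcal K\subset\mathcal E$ be compact. There are $C,D_0$ such that, for $D\ge D_0$, Algorithm 1 is safe and works in rounds. Moreover, for every disturbance, the following hold at the start of some round $k\le CR_*$:

(i) $\mathcal K\subseteq\mathcal I_k$;

(ii) $\mathcal K$ is covered, and $|G-\mathsf F|\le C\delta$ on $\mathcal K\times\mathcal U$ for all $G\in\mathcal C_k$;

(iii) at most $CD^{5n/2}$ new samples have been taken, in time at most $CD^{5n/2+1}$.

For a compact $\mathcal K\subset\mathcal R$, the same conclusions hold with $k=2$ if, in addition, $\delta\le e^{-CD}$.

*Proof.* **Step 1: safety.** By Lemma 2, the preliminary samples give (5) with $\mathcal T=\mathcal B_0$. By Lemmas 1(i) and 3, an input of unit duration is certified at every point of $\varepsilon\mathbb B$. It remains certified in later rounds because the sets $\mathcal C_k$ decrease. So the last instruction of each round can always be executed, and each round lasts at least one time unit.

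Now let any model consistent with the preliminary samples be the plant. It belongs to every $\mathcal C_k$ formed during its run, so its trajectory solves (2). Each applied input therefore keeps the state in $\mathcal S$ and returns it to $\varepsilon\mathbb B$. This proves safety.

Solutions of (2) can be concatenated. Hence the remainder of a certified input is certified at every state reached under it, and the state stays in $\mathcal I_k$ during round $k$. By concatenating certified inputs, we see that the states admitting one form a controlled invariant set for each $G\in\mathcal C_k$. Fact 1(ii), applied to $G$ cut off outside a neighborhood of $\mathcal S$, extends this property to the closure $\mathcal I_k$.

**Step 2: reduction to a deformation.** Call a compact set *learnable* if there are $C,D_0$ such that it is covered after at most $CR_*$ rounds, in every run satisfying Assumption 2 with $D\ge D_0$. Let $\mathcal L$ be the union of the interiors of the learnable balls in $\operatorname{int}\mathcal S$. This set is open and contains $0$. All its compact subsets are learnable, by finite covering.

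Put $\mathcal G:=\mathcal R(\mathcal L)$. We show that $\mathcal G$ is saturated, which gives $\mathcal E\subseteq\mathcal G$. Take a deformation whose first arc and endpoints lie in $\mathcal G$. It suffices to show that its last arc lies in $\mathcal L$, since that arc then extends to a round trip in $\mathcal L$.

**Step 3: thickening.** Interpolate the initial states, durations and rescaled inputs linearly on a fine partition of $[0,1]$. The inputs stay in $\mathcal U$ by convexity. Since $\mathcal G$ and $\operatorname{int}\mathcal S$ are open, the result is a deformation with the same first and last arcs and with endpoints in $\mathcal G$. Its parameters are Lipschitz in $s$.

Let $\psi_{s,t}(e)$ be the state at time $t\tau_s$ under the input $u_s$, starting from $a_s+e$. Define the compact sets
$$Y_\sigma:=\{\psi_{s,t}(e):\ 0\le s\le\sigma,\ 0\le t\le1,\ |e|\le r_0\}.$$
Choose $r_0>0$ so small that $Y_1\subset\operatorname{int}\mathcal S$, $Y_0\subset\mathcal G$, and all perturbed arcs have their endpoints in $\mathcal G$. The last arc lies in $\operatorname{int}Y_1$. By Fact 1(i), there is $\ell>0$ such that
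$$Y_{\sigma'}\subseteq Y_\sigma+\ell(\sigma'-\sigma)\mathbb B\qquad(\sigma\le\sigma'). \tag{6}$$

The sets $Y_\sigma$ are thick, uniformly in $\sigma$. To see this, let $y=\psi_{s,t}(e)$, let $J$ be the Jacobian of $\psi_{s,t}$ at $e$, and set
$$Q:=\{y+\lambda J(w-e):\ 0\le\lambda\le\lambda_0,\ |w|\le r_0/2\}.$$
This compact convex set contains $y$ and a ball of radius $\lambda_0r_0/(2\|J^{-1}\|)$. By Fact 1(i), uniformly in $s,t,e,w$,
$$\big|\psi_{s,t}^{-1}(y+\lambda J(w-e))\big|\le(1-\lambda)r_0+\lambda r_0/2+o(\lambda).$$
A sufficiently small $\lambda_0$, independent of $y$, therefore gives $Q\subseteq\psi_{s,t}(r_0\mathbb B)$.

Let $P\subset\mathcal G$ consist of all perturbed endpoints and a fixed small closed ball around $0$. By Lemma 1(ii), the points of $P$ lie on round trips of bounded duration in a compact set $Y'\subset\mathcal L$. Enlarge $Y'$ to a finite union of closed balls in $\mathcal L$. The sets $X_\sigma:=Y'\cup Y_\sigma$ are then $r$-thick for a common $r>0$, and $X_0$ is learnable.

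**Step 4: progress in one round.** Choose $\eta_0>0$ with $X_1+\eta_0\mathbb B\subseteq\mathcal S$, and set
$$\eta:=\min\Big\{\eta_0,\ \frac{r\log^2(1/\delta)}{196D^2}\Big\}.$$
Then $e^{2D\sqrt{\eta/r}}\le\delta^{-1/7}$. For large $D$, we also have $\eta\ge cD^{-2}\ge2\varepsilon$.

Suppose that $X_\sigma$ is covered when a round starts. Lemma 2 gives (5) for $\mathcal T=X_\sigma+\eta\mathbb B$. We claim that $X_{\sigma'}$ is covered when the round ends, where
$$\sigma':=\min\{1,\sigma+\eta/(2\ell)\}.$$

Fix $y\in Y_{\sigma'}$, an index $i$, and $z\in\mathcal Z$ with $|z-y|\le\varepsilon/2$. If task $(z,i)$ is unfinished, the algorithm examines it at some state $x_0\in\varepsilon\mathbb B\subset P$. Construct an arc that goes from $x_0$ to $0$, then to the start of a perturbed arc through $y$ with $s\le\sigma'$, follows that arc, and returns to $0$. Take the connecting pieces in $Y'$.

This arc has uniformly bounded duration and lies in $X_{\sigma'}$. By (6), its $\varepsilon$-neighborhood lies in $\mathcal T$. Lemma 3 shows that the search for $(z,i)$ succeeds. So, by the end of the round, some sample with input $v_i$ lies within $\varepsilon$ of $z$, hence within $2\varepsilon$ of $y$. This proves the claim.

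Once $X_0$ is covered, $X_1$ is covered after $\lceil2\ell/\eta\rceil\le CR_*$ further rounds. Thus $X_1$ is learnable and the last arc lies in $\mathcal L$, as required in Step 2.

**Step 5: conclusion.** We now know that $\mathcal K\subset\mathcal G$. By Lemma 1(ii), there is a finite union $Y\subset\mathcal L$ of closed balls that contains a fixed neighborhood of a family of round trips, of bounded duration, through all points of $\mathcal K$. It is covered after at most $CR_*$ rounds. Lemma 2 then gives (ii), and Lemma 3 with $\mathcal T=Y$ gives (i). Each task produces at most one sample, each input lasts at most $D$, and $R_*\le1+D^2$. This gives (iii).

Finally, let $\delta\le e^{-CD}$ with $C$ large. Lemma 2 with $Y=\mathcal B_0$ gives (5) on all of $\mathcal S$ from the outset. Enclose $\mathcal K\subset\mathcal R$ in a finite union of closed balls in $\mathcal R$. By Lemmas 1(ii) and 3, used as in Step 4, this union lies in $\mathcal I_1\subseteq\mathcal I_2$ and is covered after one round. Lemma 2 again gives (ii). $\square$

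**Remark 2.** Conclusion (ii) transfers model-based designs to the data. Suppose that $\{h=0\}\subseteq\mathcal K$, and that on this set a feedback $K$ takes values in $\mathcal U$ and satisfies
$$\tfrac{\partial h}{\partial x}(x)\,\mathsf F(x,K(x))<-C\delta\,\big|\tfrac{\partial h}{\partial x}(x)\big|.$$
Then the strict boundary condition used in [1] for invariance of $\{h\le0\}$ holds for every consistent model. The required margin does not grow with the dictionary.

## 5 Limits of safe exploration

Call a run *nominal* if its trajectory and all its samples, including the preliminary ones, satisfy $\dot x=F(x,u)$. When $F=\mathsf F$, this means that the disturbance happens to be zero. Both lower bounds concern nominal runs, and both allow the controller to record the entire trajectory.

**Theorem 2 (Number of rounds).** Let Assumptions 1 and 2 hold, and put $M:=1+\max_{\mathcal S\times\mathcal U}|F|$. Consider a nominal run of a controller that works in rounds. If $\mathcal I_R$ contains a state $y$ with $|y|>\rho_0$, then
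$$R\ \ge\ \frac{2D^2\log(|y|/\rho_0)}{\log^2(4M/\delta)}. \tag{7}$$

*Proof.* Let $\rho_k$ be the largest norm of a point in $\mathcal B_0\cup\mathcal I_1\cup\dots\cup\mathcal I_k$. Suppose that $\rho_k>\rho_{k-1}$, and take $\rho_k\nu\in\mathcal I_k$ with $|\nu|=1$. All states sampled before round $k$ lie in $\rho_{k-1}\mathbb B$. Therefore
$$G(x,u):=\mathsf F(x,u)+\tfrac\delta2\,T_D(\nu^\top x/\rho_{k-1})\,\nu$$
is consistent with those samples.

If $\nu^\top G(\rho_k\nu,u)>0$ for all $u\in\mathcal U$, every solution from $\rho_k\nu$ leaves $\rho_k\mathbb B$. This contradicts controlled invariance of $\mathcal I_k$. Hence $T_D(\rho_k/\rho_{k-1})\le2M/\delta$. Using $e^\theta/2\le\cosh\theta\le e^{\theta^2/2}$, we get
$$\frac{\rho_k}{\rho_{k-1}}\le\cosh\frac{\log(4M/\delta)}{D}\le\exp\frac{\log^2(4M/\delta)}{2D^2}.$$
This also holds if $\rho_k=\rho_{k-1}$. Multiplying over $k=1,\dots,R$ proves (7). $\square$

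For every compact $\mathcal K\subset\mathcal E$ not contained in $\mathcal B_0$, and for large $D$, the optimal worst-case number of rounds to certify $\mathcal K$ is therefore
$$\Theta\Big(1+\frac{D^2}{\log^2(1/\delta)}\Big),$$
uniformly over $0<\delta\le D^{-3}$.

We next drop the requirement of working in rounds. Fix compact sets $\mathcal S^+$ and $\mathcal U^+$, with $\mathcal U^+$ convex, such that $\mathcal S\subset\operatorname{int}\mathcal S^+$ and $\mathcal U\subset\operatorname{int}\mathcal U^+$. The enlargement can be arbitrarily small. Let $\Omega\supset\mathcal B_0$ be open and saturated for the constraints $(\mathcal S^+,\mathcal U^+)$, and put $\mathcal O:=\mathbb R^n\setminus\Omega$. The main example of $\Omega$ is the safe envelope for these enlarged constraints.

**Assumption 3.**

(a) Along every arc of positive duration in $\mathcal S$ with input in $\mathcal U$, the linearization of $F$ is controllable.

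(b) Every connected component of $\mathcal O$ contains a point outside $\mathcal S$.

Part (a) holds, for instance, for controllable linear systems and fully actuated mechanical systems. Part (b) excludes *safe cavities*, that is, regions enclosed by $\Omega$ that contain no unsafe state.

**Lemma 4.** Let Assumptions 1 and 3(a) hold, and consider arcs in $\mathcal S$ with inputs in $\mathcal U$.

(i) For each $\tau>0$ there is $r(\tau)>0$ such that the midpoint of every such arc of duration $\tau$ in $\Omega$ is at distance at least $r(\tau)$ from $\mathcal O$.

(ii) If such an arc $\xi$ satisfies $\xi([-1,0))\subset\Omega$ and $z:=\xi(0)\in\mathcal O$, then $0\notin F(z,\mathcal U)$.

*Proof.* (i) Otherwise there are arcs $\xi_k$ in $\Omega\cap\mathcal S$ on $[-\tau/2,\tau/2]$, with inputs $u_k$, and points $z_k\in\mathcal O$ with $|z_k-\xi_k(0)|\to0$. By Fact 1(ii), we may assume that $(\xi_k,u_k)$ converges to an arc $(\xi,u)$ in $\mathcal S$.

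Start from $\xi(-\tau/2)$ with input $u+\sum_{j=1}^{2n}\alpha_jw_j$, and put $\Phi(\alpha):=(x(0),x(\tau/2))$. By Assumption 3(a), bounded $w_j$ can be chosen so that $\Phi'(0)$ is invertible. Define $\Phi_k$ in the same way from $(\xi_k,u_k)$, with the same $w_j$. By Fact 1(ii), $\Phi_k\to\Phi$ in $C^1$ near $0$.

On a fixed small ball of parameters and for large $k$, all these arcs are safe for $(\mathcal S^+,\mathcal U^+)$, and $\|\Phi'(0)^{-1}\Phi_k'-I\|\le1/2$. So $\Phi_k$ has a continuous inverse on a ball of fixed radius around $\Phi_k(0)$. For large $k$, apply this inverse to the segment
$$s\mapsto\big((1-s)\xi_k(0)+sz_k,\ \xi_k(\tau/2)\big).$$
This deforms $\xi_k$, with fixed endpoints, into an arc through $z_k$. Saturation gives $z_k\in\Omega$, a contradiction.

(ii) Suppose that $F(z,u_z)=0$ for some $u_z\in\mathcal U$. Extend $\xi$ and its input $u$ to $[-1,1]$ by resting at $z$. Let $y:=\xi(-\kappa)\in\Omega$, with $\kappa>0$ small. By Assumption 3(a) and the inverse function theorem, an input $u_z+w$ steers $z$ to $y$ on $[0,1]$, with $\|w\|_\infty\to0$ as $\kappa\to0$.

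We build a deformation of arcs that all end at $y$, by integrating backward. First use the input $u|_{[-1,\sigma]}$, as $\sigma$ increases from $-\kappa$ to $1$. Then add $sw$ to the input on $[0,1]$, as $s$ increases from $0$ to $1$.

For small $\kappa$, all these arcs are uniformly close to $\xi$. They are thus safe for the enlarged constraints, and they start in the open set $\Omega$. The first is $\xi|_{[-1,-\kappa]}$, which lies in $\Omega$, and the last passes through $z$. Saturation gives $z\in\Omega$, a contradiction. $\square$

Part (ii) says that a trajectory leaving $\Omega$ cannot stop at the exit. Shortly before the exit, it is therefore committed to crossing a small disc where no data have been taken. We construct a model that explains all past data and in which this disc has been moved outside $\mathcal S$.

**Theorem 3 (Obstruction for every safe controller).** Let Assumptions 1–3 hold. There are $c,D_0,r>0$ such that, if $D\ge D_0$ and $\delta\ge e^{-cD}$, then every nominal run of every safe controller remains in $\Omega$, at distance at least $r$ from $\mathcal O$, for all time.

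*Proof.* Extend each nominal run to negative times by resting at $0$. It suffices to prove that the run remains in $\Omega$, since Lemma 4(i) then gives the distance bound.

If this fails, there are $D_k\to\infty$, bounds $e^{-D_k/k}\le\delta_k\le D_k^{-3}$, plants $\mathsf F_k$ and safe controllers whose nominal trajectories $x_k$ first meet $\mathcal O$ at times $t_k$. Put $\xi_k(t):=x_k(t_k+t)$ for $t\le0$.

**Step 1: the exit point.** Lemma 4(i) gives
$$\operatorname{dist}(\xi_k(t),\mathcal O)\ge r(\tau)\qquad\text{for }t\le-\tau. \tag{8}$$
Pass to a subsequence converging on $[-1,0]$ to an arc $\xi$ in $\mathcal S$. Then $z:=\xi(0)\in\mathcal O$, and $\xi([-1,0))\subset\Omega$ by (8). By Lemma 4(ii), the compact convex set $F(z,\mathcal U)$ does not contain $0$. So there are a unit vector $\nu$ and $a,b>0$ with
$$\nu^\top F(x,u)\ge a\qquad\text{for }|x-z|\le b,\ u\in\mathcal U. \tag{9}$$

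**Step 2: an unavoidable disc.** Let $\bar M$ bound $|F|$ on $\mathbb R^n\times\mathcal U$, and put
$$\tau_1:=\min\{1,b/(2\bar M)\},\qquad r_1:=\min\{b,\ r(\tau_1),\ \operatorname{dist}(\mathcal B_0,\mathcal O)\}.$$
Choose $\tau_0\in(0,\tau_1)$ with $\bar M\tau_0(1+\bar M/a)\le r_1/2$. Define $y:=\xi(-\tau_0)$, $\tau_2:=\bar M\tau_0/a$ and
$$\Sigma:=\{x:\ \nu^\top(x-z)=0,\ |x-z|\le r_1/2\}.$$
We have $|y-z|\le\bar M\tau_0$ and $\nu^\top(y-z)<0$. Every arc from $y$ stays within $r_1/2$ of $z$ for time $\tau_2$. By (9), it meets $\Sigma$ during that time, whatever its input in $\mathcal U$.

For large $k_0$, let $V\subseteq\mathcal S$ be the closure of
$$\mathcal B_0\ \cup\bigcup_{k\ge k_0}\xi_k\big((-\infty,-\tau_0]\big).$$
This compact set contains $y$, and it is disjoint from $\mathcal O$ by (8). It is also disjoint from $\Sigma$. Indeed, the points of $\mathcal B_0$ and the points $\xi_k(t)$ with $t\le-\tau_1$ are at distance at least $r_1$ from $z$. For $-\tau_1\le t\le-\tau_0$ and large $k$, (9) gives $\nu^\top(\xi_k(t)-z)\le-a\tau_0/2$.

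Note also that $y\ne0$, because $|y-z|\le r_1/2<|z|$. Hence $t_k>\tau_0$ for large $k$.

**Step 3: moving the disc.** By Assumption 3(b), the component of $\mathcal O$ containing $z$ contains a point $z'\notin\mathcal S$. Its union with $\Sigma$ is connected and misses $V$. Thus $\Sigma$ and $z'$ lie in one component $W$ of the open set $\mathbb R^n\setminus V$.

There is a smooth diffeomorphism $\Psi$, equal to the identity outside a compact subset of $W$, with $\Psi(\Sigma)\cap\mathcal S=\emptyset$. To construct it, take a diffeomorphism compactly supported in $W$ that sends $z$ to $z'$, by the homogeneity lemma [18, §4]. It maps a neighborhood of $z$ outside $\mathcal S$. Precompose it with a long-time flow of $\dot x=-\chi(x)(x-z)$, where $\chi$ is smooth, compactly supported in $W$, and equal to $1$ on $\Sigma$. This flow shrinks the convex set $\Sigma$ into that neighborhood.

Define the input-affine $C^1$ system
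$$\widetilde F(x,u):=\Psi'(\Psi^{-1}(x))\,F(\Psi^{-1}(x),u).$$
It equals $F$ near $V$, and its solutions are the images under $\Psi$ of solutions for $F$. Since $\Psi(y)=y$, each of its solutions from $y$ with input in $\mathcal U$ meets $\Psi(\Sigma)$ by time $\tau_2$. The compact set $\Psi(\Sigma)$ has positive distance from $\mathcal S$.

**Step 4: a consistent polynomial model.** Apply Fact 3 to the drift and input matrix of $\widetilde F-F$, on a cube containing $\mathcal S$, with degree $\lfloor D_k/n\rfloor$ in each variable. We obtain $P_k\in\mathcal M_{D_k}$ and a fixed $c'>0$ such that
$$P_k\to\widetilde F-F\ \text{ uniformly on }\mathcal S\times\mathcal U,\qquad |P_k|\le Ce^{-c'D_k}\ \text{ on }V\times\mathcal U.$$
For large $k$, the last bound is at most $\delta_k/2$. So $G_k:=\mathsf F_k+P_k$ is within $\delta_k$ of $F$ on $V\times\mathcal U$. In particular, it is consistent with the preliminary samples.

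Run the $k$th controller on the plant $G_k$. Until time $t_k-\tau_0$, let the disturbance be $F-G_k$ evaluated along the nominal run. This disturbance is admissible and reproduces the same states and samples. By causality, the state at that time is $\xi_k(-\tau_0)$, which tends to $y$. Afterwards, set the disturbance to zero.

The controller is safe, so the state stays in $\mathcal S$. On $\mathcal S\times\mathcal U$ we have $G_k\to\widetilde F$ uniformly, because $\delta_k\to0$. By Gronwall's inequality, during the next $\tau_2$ time units the state is within $o(1)$ of the solution for $\widetilde F$ from $y$ under the same input. That solution meets $\Psi(\Sigma)$, which contradicts safety for large $k$. $\square$

Together with the last part of Theorem 1, this shows that the noise threshold for approaching a state of $\mathcal R\setminus\Omega$ is $e^{-\Theta(D)}$. The enlargement of the constraints typically leaves only a null set of states unclassified.

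**Corollary 1 (Dichotomy).** Let $(\mathcal S_\lambda,\mathcal U_\lambda)$ be constraints indexed by an open interval, with each set contained in the interior of the later ones. Let $\mathcal E_\lambda$ be their envelopes. Suppose that, for each $\lambda$, Assumptions 1 and 3(a) hold and every component of $\mathbb R^n\setminus\mathcal E_\lambda$ contains a point outside $\mathcal S_\lambda$. Then, for all but countably many $\lambda$ and almost every state $y$, one of the following holds under Assumption 2 for large $D$.

(i) $y\in\mathcal E_\lambda$. For every disturbance, Algorithm 1 certifies $y$ and samples within $2\varepsilon$ of it in $O(R_*)$ rounds.

(ii) $y\notin\mathcal E_\lambda$. If $\delta\ge e^{-cD}$, the nominal runs of all safe controllers stay a fixed positive distance from $y$.

The constants may depend on $\lambda$ and $y$.

*Proof.* The open sets $\mathcal E_\lambda$ increase with $\lambda$, so their volume has at most countably many discontinuities. At any other $\lambda$, the set $\bigcap_{\mu>\lambda}\mathcal E_\mu\setminus\mathcal E_\lambda$ has measure zero. A state outside this null set either belongs to $\mathcal E_\lambda$, where Theorem 1 applies, or lies outside some $\mathcal E_\mu$ with $\mu>\lambda$. In the second case, apply Theorem 3 with $\Omega=\mathcal E_\mu$. $\square$

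## 6 Examples: car platooning and a one-way loop

In this section the equilibrium is not translated to the origin.

*Car platooning.* The model in [1, §5] is
$$\dot x_i=u_i-\phi_i(x_i)\quad(i=1,2),\qquad \dot x_3=x_1-x_2,$$
with $\phi_i(v)=\gamma_i+\beta_iv+\alpha_iv^2$. Its safe set is a polytope on which $0\le x_1,x_2\le22.2$, and $\bar x=(8.5,8.5,8)$ is an interior equilibrium. The parameters in [1] give $\alpha_1=0.02$, $\alpha_2=0.04$, $\phi_1(8.5)=2.3$ and $\phi_2(8.5)=4.595$. We add actuator limits $\mathcal U=[-u_{\rm b},u_{\rm a}]^2$ with $u_{\rm b}\ge3$ and $u_{\rm a}\ge5$. Assumption 1 then holds.

Given a safe round trip $(x,u)$, put $x^s:=\bar x+s(x-\bar x)$. By convexity, $x^s$ lies in $\operatorname{int}\mathcal S$. It solves the equations with
$$u_i^s=su_i+(1-s)\big[\phi_i(8.5)-s\alpha_i(x_i-8.5)^2\big].$$
Since $|x_i-8.5|\le13.7$, the bracket belongs to $[-2.92,4.6]$, so $u^s$ takes values in $\mathcal U$. Every safe round trip is therefore a deformation of the constant one, and $\mathcal E=\mathcal R$.

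For large $D$ and under Assumption 2, the platoon can thus safely learn any compact set of states that it could visit and return from with a known model. If that set extends beyond $\mathcal B_0$, the optimal number of rounds is $\Theta(R_*)$.

*A one-way loop.* The inclusion $\mathcal E\subseteq\mathcal R$ can be strict. Let $J$ be the planar rotation by $\pi/2$, and consider
$$\dot x=(1-x_1+u_1)Jx+u_2x,\qquad \mathcal S=\{\tfrac12\le|x|\le\tfrac32\},\qquad \mathcal U=[-\tfrac12,\tfrac12]^2,$$
with equilibrium $(1,0)$. In polar coordinates,
$$\dot\theta=1-\rho\cos\theta+u_1,\qquad \dot\rho=u_2\rho.$$
With $u_1=1/2$, the angle increases throughout $\operatorname{int}\mathcal S$, while $u_2$ sets the radius. Hence $\mathcal R=\operatorname{int}\mathcal S$.

Take $\mathcal S^+=\{\frac14\le|x|\le2\}$, $\mathcal U^+=[-\frac34,\frac34]^2$ and $\Omega=\operatorname{int}\mathcal S^+\cap\{x_1>0\}$. Consider a deformation whose first arc and endpoints lie in $\Omega$. Lift $\theta$ continuously, so that the first arc has angles in $(-\pi/2,\pi/2)$. By continuity, the endpoint angles remain in this interval. At $\theta=\pm\pi/2$ we have $\dot\theta\ge1/4$, so these levels can only be crossed upward. No arc of the deformation can then reach them, and $\Omega$ is saturated.

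The input matrix is invertible on $\mathcal S$ and $\mathbb R^2\setminus\Omega$ is connected and unbounded, so Assumptions 1 and 3 hold. By Theorem 3, for large $D$ and $e^{-cD}\le\delta\le D^{-3}$, no safe controller enters the left half of the annulus in a nominal run. With the model known, the whole interior of the annulus can be visited safely.

## 7 Conclusions

We required the experiment behind a data-driven safe design to be safe itself. Starting from dense data near an equilibrium with controllable linearization, and for large degree bounds, compact subsets of the safe envelope can be learned at polynomially small noise. Beyond the initial ball, this takes $\Theta(1+D^2/\log^2(1/\delta))$ certified rounds. Under the controllability and no-cavity conditions of Section 5, going beyond the envelope of slightly enlarged constraints requires exponentially small noise, whatever the controller.

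We have not determined the largest tolerable noise inside the envelope, and the exponent in $D^{-3}$ is not claimed to be optimal. Other open questions are the treatment of safe cavities and an efficient search for the certified inputs in Algorithm 1.
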